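# Fair Knapsack in Metric Spaces with Polynomially Decaying Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fair knapsack is an affordable set of shared items that maximizes the Nash welfare of the voters. In general, it cannot be approximated within any constant factor unless P = NP. We study the *gravity model*, in which voters and items lie in a metric space. Up to a constant factor, a voter's utility for an item is the quality of the item times a nonincreasing function of their distance. This function may depend on the voter, and it decays at most polynomially, with a fixed exponent. For qualities of quasi-polynomially bounded ratio, we give a randomized quasi-polynomial-time approximation scheme. It works in every metric space, allows arbitrary costs, and never exceeds the budget. Under the Exponential-Time Hypothesis, quasi-polynomial time is necessary in this model. For equal qualities and polynomially bounded utilities, we also give a polynomial-time constant-factor approximation. In contrast, approximating a diverse knapsack in the gravity model is NP-hard beyond a fixed constant.

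## 1 Introduction

A city has a budget and a list of projects, such as parks, libraries, and clinics. Every resident benefits from every funded project, though not equally. Fluschnik, Skowron, Triphaus, and Wilker [14] model this as a multiagent knapsack problem and compare three objectives. An *individually best* knapsack maximizes the total utility. A *diverse* knapsack counts only each voter's favorite selected item. A *fair* knapsack maximizes the Nash welfare, that is, the geometric mean over the voters of one plus the voter's total utility.

They find fairness to be the hardest of the three. With unary utilities, a diverse knapsack can be computed efficiently for single-peaked or single-crossing preferences, while computing a fair knapsack stays NP-hard. They close by calling for approximation algorithms. Their own guarantee is a factor of $1-1/e$ for the *logarithm* of the Nash welfare, which yields a knapsack of welfare $\mathrm{OPT}^{1-1/e}$. For the welfare itself, no constant factor is possible on unrestricted profiles unless P = NP (Proposition 1). So one has to ask on which realistic profiles a nearly fair knapsack can be found.

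We answer this question for a standard model of how people value public facilities, the gravity model of Hansen [19] and Huff [22]. In it, a facility is worth its quality divided by a power of its distance. We allow any metric, a different decay function for each voter, and arbitrary individual tastes within a constant factor.

Our contributions, for a fixed decay exponent and a fixed taste factor, are the following.

1. We give a randomized quasi-polynomial-time approximation scheme for the Nash welfare, provided that the ratio between qualities is quasi-polynomially bounded (Theorem 1). Nothing is assumed about the dimension or the aspect ratio of the metric. Costs and utilities may be encoded in binary.
2. We show that, under the Exponential-Time Hypothesis (ETH), some fixed accuracy requires time $|I|^{\log^{1-o(1)}|I|}$ on instances $I$ (Theorem 2). This holds for exponent one, taste factor two, and equal qualities.
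3. We give a deterministic polynomial-time constant-factor approximation for equal qualities, provided that the utilities are polynomially bounded or all costs are one (Theorem 3).

| Knapsack | Polynomial time | Accuracy $1-\varepsilon$ |
|---|---|---|
| Diverse | factor $1-1/e$ [14] | NP-hard (Prop. 1) |
| Fair | constant factor (Thm. 3) | quasi-polynomial (Thm. 1); not polynomial under ETH (Thm. 2) |

*Table 1: Approximability in the gravity model, under the assumptions listed above.*

Thus, as far as approximation schemes go, the order of difficulty found in [14] is reversed: in the gravity model, fairness is easier than diversity.

Approximation schemes for location problems usually need low dimension or planarity, because embedding a general metric into a tree distorts distances by a logarithmic factor. Here we can pay for this distortion in running time instead of welfare. Polynomial decay turns logarithmic distortion of distances into polylogarithmic distortion of utilities. Since utilities add up, the value of a set of comparable items can be estimated, for all voters at once, from a polylogarithmic sample. No such sample can estimate a maximum, so the argument does not apply to diverse knapsacks.

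## 2 The Model

There is a set $V$ of $n$ voters and a set $A$ of $m$ items. Item $a$ has a positive integer cost $c(a)$, and a *knapsack* is a set $S\subseteq A$ with $c(S)\le B$, for an integer budget $B$. Voter $v$ has a nonnegative rational utility $u_v(a)$ for item $a$. We write $u_v(S)=\sum_{a\in S}u_v(a)$ and $U=\max\{2,\max_{v,a}u_v(a)\}$. The *Nash welfare* of $S$ is
$$\mathrm{NW}(S)=\Big(\prod_{v\in V}\big(1+u_v(S)\big)\Big)^{1/n},$$
and $\mathrm{OPT}$ is its maximum over all knapsacks. A diverse knapsack instead maximizes $\sum_v\max_{a\in S}u_v(a)$.

**Gravity profiles.** Let $d$ be a metric on $V\cup A$, and let each item have a *quality* $q(a)>0$. Let $p\ge1$ be an integer and let $\kappa\ge1$. We call $u$ a *$(p,\kappa)$-gravity profile* if, for all voters $v$ and items $a,b$,
$$\frac{u_v(b)}{q(b)}\ \ge\ \frac1\kappa\cdot\frac{u_v(a)}{q(a)}\cdot\min\Big\{1,\frac{d(v,a)}{d(v,b)}\Big\}^{p}.\tag{1}$$
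In words, up to the taste factor $\kappa$, utility per unit of quality does not increase with distance, and it falls no faster than the $p$-th power of distance. We put
$$Q=\max_{a,b}q(a)/q(b),\qquad L=\log_2\big((n+m)Q\big).$$

**Example 1.** The utilities $u_v(a)=\beta_v\,q(a)/(\rho_v+d(v,a))^{p_v}$, with $\beta_v,\rho_v\ge0$ and $0\le p_v\le p$, satisfy (1) with $\kappa=1$. More generally, let $u_v(a)=q(a)\varphi_v(d(v,a))$, where $\varphi_v$ is nonincreasing and $\varphi_v(2r)\ge2^{-p}\varphi_v(r)$. Then (1) holds with $\kappa=2^p$. Multiplying each utility by its own factor from $[1,\kappa']$ multiplies $\kappa$ by at most $\kappa'$.

**Example 2.** Some bound on $Q$ is needed. Take any profile with utilities in $[1,U]$ and items $a_1,\dots,a_m$. Put the voters at distance one from each other. Give $a_j$ quality $U^j$, and put it at distance $U^{2j}$ from all voters and all earlier items. Then (1) holds with $p=\kappa=1$.

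A decay function can be recovered from the profile. For $r>0$, let
$$f_v(r)=\max_{a\in A}\ \frac{u_v(a)}{q(a)}\min\Big\{1,\frac{d(v,a)}{r}\Big\}^p .$$
The following is immediate from this definition and (1).

**Observation 1.** The function $f_v$ is nonincreasing, and $f_v(\lambda r)\ge\lambda^{-p}f_v(r)$ for $\lambda\ge1$. For every item $a$,
$$u_v(a)\le q(a)f_v(d(v,a))\le\kappa\, u_v(a).$$

## 3 Related Work

Gupta, Jain, and Seetharaman [18] continue the study of [14]. Among other results, they give approximation schemes for diverse knapsacks on single-peaked and single-crossing profiles. Fain, Munagala, and Shah [10] use smoothed Nash welfare to obtain core guarantees for public goods. Garg, Kulkarni, and Murhekar [16] approximate the unsmoothed Nash welfare within $O(n)$ for unit costs and $B\ge n$. Barman, Fawzi, and Fermé [5] determine the approximability of concave coverage objectives, which include Proportional Approval Voting. We know of no earlier approximation scheme or constant-factor approximation for fair knapsacks on gravity profiles.

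The distance-minimizing counterpart of the diverse knapsack is knapsack median, which Gupta, Moseley, and Zhou [17] approximate within $6.387+\varepsilon$. Even for unit costs, it is hard to beat $1+2/e$ in general metrics [24], and a recent preprint matches this bound for unit costs [26]. Quasi-polynomial schemes based on hierarchical decompositions, such as Talwar's [28], assume bounded doubling dimension.

Our proofs use several known ideas.

- Section 4.1 combines tree embeddings [11], sensitivity sampling [25], and the merging of samples along a balanced tree [20]. The new step is the truncation in Lemma 1, which moves the distortion of the embedding into the sample size.
- Section 4.2 splits a formula into groups of square-root size, as in birthday repetition [1]. It also uses the device of [14] of making the target welfare attainable only when all voters are equally satisfied.
- Section 4.3 uses a water-filling relaxation in the spirit of Cole and Gkatzelis [7] (see also [13]). Its flow network adapts the contact graph of Bajpai, Chakrabarty, Chekuri, and Negahbani [3] to balls that must receive many items. The factor nine appears there and in [21].

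## 4 Approximating Fair Knapsacks

We consider the following problem.

> **Fair Knapsack** (on gravity profiles)
> **Input:** An instance $I=(V,A,u,c,B)$ together with rational $d,q,\kappa$ and an integer $p$ satisfying (1).
> **Task:** Find a knapsack of maximum Nash welfare.

We first record two baselines. Diversity is hard to approximate for the simplest gravity profiles, and fairness is hard to approximate if the exponent may grow.

**Proposition 1.** *For unit costs, equal qualities, $\kappa=1$, and unary integer utilities, it is NP-hard to approximate*

1. *a diverse knapsack within any constant factor larger than $1-\frac{2}{3e}$, for $p=1$;*
2. *a fair knapsack within the factor $1/m$, for $p=O(\log m)$.*

*Proof.* By Feige [12], for every $\eta>0$ it is NP-hard to distinguish set systems in which $B$ sets cover all elements from those in which any $B$ sets cover at most a $(1-1/e+\eta)$-fraction. Let the elements be voters and the sets be items. Put $d(v,a)=1$ if $v\in a$ and $d(v,a)=3$ otherwise. All other distances are two. Let $u_v(a)=(3/d(v,a))^p$.

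For $p=1$, the diverse optimum is $3n$ in the first case and at most $(3-2/e+2\eta)n$ in the second.

For $p=6\lceil\log_3(m+1)\rceil$ and small $\eta$, the optimal Nash welfare is at least $3^p$ in the first case. In the second, it is at most $(m+1)3^{2p/3}\le3^p/(m+1)$. ∎

### 4.1 An Approximation Scheme

**Theorem 1.** *There are a constant $C$ and a randomized algorithm that, given an instance with a $(p,\kappa)$-gravity profile and $\varepsilon\in(0,1)$, runs in time*
$$2^{\kappa\,(CpL/\varepsilon)^{p+6}}\cdot\mathrm{poly}(|I|)$$
*and returns a knapsack $S$. With probability at least $1/2$, we have $\mathrm{NW}(S)\ge(1-\varepsilon)\mathrm{OPT}$.*

For fixed $p$ and $\varepsilon$, this time is quasi-polynomial as long as $\kappa$ and $\log Q$ are polylogarithmic in $n+m$.

The proof reduces the problem to a relaxation of single-peakedness. Let $\triangleleft$ be a linear order on $V\cup A$ and let $\Gamma\ge1$. We call a profile *$\Gamma$-single-peaked*, with respect to $\triangleleft$ and $q$, if
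$$\frac{u_v(b)}{q(b)}\le\Gamma\,\frac{u_v(a)}{q(a)}\qquad\text{whenever } v\triangleleft a\triangleleft b\ \text{ or }\ b\triangleleft a\triangleleft v.\tag{2}$$

We use the theorem of Fakcharoenphol, Rao, and Talwar [11]. Given a metric $d$ on $N$ points, one can sample in polynomial time an ultrametric $D\ge d$ on the same points such that $\mathbb E\,D(x,y)\le C_0\log_2N\cdot d(x,y)$ for all $x,y$. Here $C_0$ is an absolute constant.

**Lemma 1.** *Let $u$ be a $(p,\kappa)$-gravity profile and let $\tau=\lceil4C_0pL/\varepsilon\rceil$. One can sample in polynomial time an order $\triangleleft$ and a $\kappa\tau^p$-single-peaked profile $u'\le u$ such that the following holds. For each fixed $O\subseteq A$, with probability at least $1/2$,*
$$\mathrm{NW}_{u'}(O)\ge e^{-\varepsilon/2}\,\mathrm{NW}_u(O).$$

*Proof.* Sample $D$ on $V\cup A$. The balls of an ultrametric form a laminar family, so we can choose an order $\triangleleft$ in which every ball is an interval. Then $D(v,a)\le D(v,b)$ whenever $a$ lies between $v$ and $b$. Define
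$$u'_v(a)=\min\big\{u_v(a),\ \tau^p q(a)f_v(D(v,a))\big\}.$$
By Observation 1 and $D\ge d$,
$$\kappa^{-1}f_v(D(v,a))\le u'_v(a)/q(a)\le\tau^pf_v(D(v,a)).$$
Since $f_v$ is nonincreasing, $u'$ satisfies (2) with $\Gamma=\kappa\tau^p$.

Observation 1 also gives $u'_v(a)\ge u_v(a)\min\{1,\tau d(v,a)/D(v,a)\}^p$. Hence, if $u_v(a)>0$,
$$\mathbb E\,\ln\frac{u_v(a)}{u'_v(a)}\le p\cdot\mathbb E\,\frac{D(v,a)}{\tau\,d(v,a)}\le\frac\varepsilon4 .$$
The ratio $(1+u'_v(O))/(1+u_v(O))$ is a convex combination of $1$ and the ratios $u'_v(a)/u_v(a)$. By concavity of the logarithm,
$$0\le\ln\frac{1+u_v(O)}{1+u'_v(O)}\le\sum_{a\in O:\,u_v(a)>0}\frac{u_v(a)}{1+u_v(O)}\,\ln\frac{u_v(a)}{u'_v(a)} .$$
Averaging over the voters shows that $\ln(\mathrm{NW}_u(O)/\mathrm{NW}_{u'}(O))$ is nonnegative and has expectation at most $\varepsilon/4$. Markov's inequality completes the proof. ∎

Next we show that a set of items, seen from outside an interval containing it, has a short description. A *$t$-sketch* is a function $\alpha\colon A\to\{0,1,\dots,\lfloor mQ\rfloor\}$ with at most $t$ nonzero values. We write $u_v(\alpha)=\sum_a\alpha(a)u_v(a)$. There are $2^{O(tL)}$ such sketches.

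**Lemma 2.** *Let $u$ be $\Gamma$-single-peaked and let $\delta\in(0,1)$. Put $M=\lceil3\delta^{-2}\ln(8n)\rceil$ and $t=\lceil8M\Gamma(1+\ln(mQ))\rceil$. For every interval $J$ of $\triangleleft$ and every $S\subseteq A\cap J$, there is a $t$-sketch $\alpha$ with*
$$(1-\delta)u_v(S)\le u_v(\alpha)\le(1+\delta)u_v(S)\qquad\text{for all voters }v\notin J .$$

*Proof.* Let $S$ consist of $a_1\triangleleft\dots\triangleleft a_k$, write $q_j=q(a_j)$, and set
$$s_j=\frac{\Gamma q_j}{q_1+\dots+q_j}+\frac{\Gamma q_j}{q_j+\dots+q_k}.$$
If $v$ precedes $J$, then (2) gives $q_i\,u_v(a_j)\le\Gamma q_j\,u_v(a_i)$ for all $i\le j$. Summing over these $i$ yields $u_v(a_j)\le s_ju_v(S)$. By symmetry, the same holds if $v$ follows $J$.

For $j\ge2$ we have $\frac{q_j}{q_1+\dots+q_j}\le\ln\frac{q_1+\dots+q_j}{q_1+\dots+q_{j-1}}$. Telescoping from both ends gives $\sum_js_j\le2\Gamma(1+\ln(mQ))$.

Let $w_j=\max\{1,\lfloor1/(Ms_j)\rfloor\}$. Then $w_j\le mQ$ and $1/w_j\le2Ms_j$. Independently for each $j$, set $\alpha(a_j)=w_j$ with probability $1/w_j$. All other values of $\alpha$ are zero. The expected number of nonzero values is at most $t/2$, so $\alpha$ is a $t$-sketch with probability at least $1/2$.

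Fix $v\notin J$. The sum $u_v(\alpha)$ has mean $u_v(S)$. Its terms with $w_j>1$ lie in $[0,u_v(S)/M]$. Its other terms are deterministic and can be split into pieces in that range. By the Chernoff bound, the required estimate fails for $v$ with probability at most $2e^{-\delta^2M/3}\le1/(4n)$. A union bound shows that a suitable $\alpha$ exists. ∎

**Lemma 3.** *Given a $\Gamma$-single-peaked profile with its order and qualities, and $\varepsilon\in(0,1)$, one can find a knapsack of Nash welfare at least $(1-\varepsilon)\mathrm{OPT}$ in time $2^{O(\Gamma L^6/\varepsilon^2)}\cdot\mathrm{poly}(|I|)$.*

*Proof.* Halve the order recursively. This gives a binary tree of intervals of height $H=\lceil\log_2(n+m)\rceil$, whose leaves are the voters and the items. Let $\delta=\varepsilon/(3H+2)$ and take $t$ from Lemma 2, so $t=O(\Gamma L^4/\varepsilon^2)$.

A *labeling* assigns a $t$-sketch $\alpha_J$ to each node $J$, subject to the following rules.

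- A voter leaf has the zero sketch.
- An item leaf $a$ has either the zero sketch or the indicator of $a$. In the latter case, $a$ is *selected*.
- If $J$ has children $J'$ and $J''$, then
$$u_v(\alpha_J)\le(1+3\delta)\big(u_v(\alpha_{J'})+u_v(\alpha_{J''})\big)\quad\text{for all voters }v\notin J.\tag{3}$$

For a voter $v$, let $\mathcal J_v$ consist of the siblings of the nodes on the path from the root to $v$. These intervals partition $(V\cup A)\setminus\{v\}$. Put $z_v=\sum_{J\in\mathcal J_v}u_v(\alpha_J)$, and define the *score* of $v$ as $\lfloor\log_{1+\delta}(1+z_v)\rfloor$.

Labelings have two properties. First, suppose a labeling selects $S$. Induction on (3) gives $u_v(\alpha_J)\le(1+3\delta)^Hu_v(S\cap J)$ for $v\notin J$. Therefore $z_v\le(1+3\delta)^Hu_v(S)$.

Second, an optimal knapsack $O$ is selected by a labeling with $z_v\ge(1-\delta)u_v(O)$ for all $v$. To obtain it, label each inner node $J$ with the sketch of $O\cap J$ from Lemma 2. Then (3) holds because $(1+\delta)/(1-\delta)\le1+3\delta$.

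Now take a labeling of maximum total score among those that select a knapsack. By the two properties, its knapsack $S$ satisfies
$$\mathrm{NW}(S)\ge\frac{1-\delta}{(1+\delta)(1+3\delta)^H}\,\mathrm{OPT}\ge(1-\varepsilon)\mathrm{OPT}.$$

We find this labeling by dynamic programming. Let $J$ be a node, and let $\beta$ be a list of sketches for the siblings of the nodes on the path from the root to $J$. Given $\beta$, the scores of the voters in $J$ depend only on the labels below $J$. Let $T[J,\alpha,\beta,x]$ be the least cost of the selected items in a labeling of the subtree of $J$ in which $\alpha_J=\alpha$ and the voters in $J$ have total score $x$. The entry is infinite if there is no such labeling.

Entries at leaves are computed directly. At an inner node,
$$T[J,\alpha,\beta,x]=\min\Big(T\big[J',\alpha',(\beta,\alpha''),x'\big]+T\big[J'',\alpha'',(\beta,\alpha'),x-x'\big]\Big),$$
where the minimum is over all $x'$ and all $\alpha',\alpha''$ that satisfy (3) together with $\alpha$. At the root, we take the largest $x$ that has an entry of at most $B$.

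Scores are integers bounded by a polynomial in $|I|$ and $1/\delta$. Each step of the recurrence involves at most $H+3$ sketches. So the running time is $2^{O(HtL)}\cdot\mathrm{poly}(|I|)$. ∎

*Proof of Theorem 1.* Sample $u'$ by Lemma 1, and apply Lemma 3 to $u'$ with accuracy $\varepsilon/2$. Let $S$ be the result, and let $O$ be optimal for $u$. With probability at least $1/2$,
$$\mathrm{NW}_u(S)\ge\mathrm{NW}_{u'}(S)\ge(1-\varepsilon/2)\,\mathrm{NW}_{u'}(O)\ge(1-\varepsilon)\mathrm{OPT}.$$
Substituting $\Gamma=\kappa\tau^p$ gives the running time. ∎

### 4.2 A Quasi-Polynomial Lower Bound

**Theorem 2.** *Assume ETH. There is $\eta>0$ such that, for every $\gamma>0$, Fair Knapsack has no $(1-\eta)$-approximation running in time $|I|^{O(\log^{1-\gamma}|I|)}$. This holds for $(1,2)$-gravity profiles on an ultrametric, with equal qualities and with integer costs and utilities encoded in unary. Under randomized ETH, it also holds for randomized algorithms.*

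*Proof.* We use a standard consequence of the sparsification lemma [23], Dinur's quasi-linear PCP [9], and degree reduction [27]. There are constants $\delta>0$ and $\Delta$ with the following property. Consider 3-CNF formulas with $M$ clauses in which each variable occurs at most $\Delta$ times. Under ETH, for no $\gamma'>0$ can one distinguish in time $2^{O(M^{1-\gamma'})}$ the satisfiable formulas from those in which every assignment violates more than $\delta M$ clauses. After padding and decreasing $\delta$, we may assume that $M=k^2$ and that each clause has exactly three occurrences of variables.

Put $\eta=(\delta/(3600\Delta))^2$ and $K=1+\lceil2/\eta\rceil$.

Split the clauses into *levels* $1,\dots,k$ of $k$ clauses each. Introduce a separate *bit* for every occurrence of a variable, so that each level has $3k$ bits. A *literal* is a bit or its negation. Order the occurrences of each variable cyclically. For a literal $z$, let $z^+$ be the literal of the same sign on the next occurrence.

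*Items.* Level $\ell$ has $K^\ell$ *slots*. Each of these slots contains one item for every assignment to the bits of level $\ell$ that satisfies the clauses of that level. Such an item $a$ has *mass* $\mu(a)=K^{-\ell}$ and cost $K^k\mu(a)$. The budget is $kK^k$, so knapsacks are the sets of mass at most $k$. Let $z(a)=1$ if the literal $z$ belongs to the level of $a$ and is true under $a$, and let $z(a)=0$ otherwise.

*Voters.* For a literal $z$ and a slot $j$ of level $\ell$, and an item $a$ of level $\ell'$, define
$$F_z(a)=K^{-\ell}\min\{1,K^{2\ell-2\ell'}\}\,(1+z(a)),\qquad
N_{j,z}(a)=\begin{cases}1+z(a)&\text{if $a$ is in slot $j$,}\\K^{-2\max\{\ell,\ell'\}}&\text{otherwise.}\end{cases}$$
There are two types of voters.

1. For each slot $j$ and literal $z$ of the same level $\ell$, there is a voter of weight $K^{-\ell}$ with utility $N_{j,z}+F_{\neg z}$. This voter is located at slot $j$.
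2. For each literal $z$, there is a voter of weight one with utility $F_z+F_{\neg z^+}$. This voter is located at an extra site of level zero.

Each type has total weight $6k^2$. In the actual instance, a voter of weight $w$ is replaced by $wK^k$ copies, and all utilities are multiplied by $\Lambda=K^{2k}$. All numbers are then integers, and the unary size of the instance is $2^{O(k)}$. Below we work with the weights and the unscaled utilities.

*Metric.* Distinct points at the same site (a slot or the extra site) have distance one. Points at different sites, of levels $\ell$ and $\ell'$, have distance $K^{2\max\{\ell,\ell'\}}$. This is an ultrametric. For each voter $v$ whose utility contains the respective term, $F_z(a)$ is between one and two times $K^{-\ell}\min\{1,K^{2\ell}/d(v,a)\}$, and $N_{j,z}(a)$ is between one and two times $\min\{1,1/d(v,a)\}$. Hence (1) holds with $p=1$, $\kappa=2$, and $q\equiv1$.

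*Average utility.* The *main part* $F^\circ_z$ of $F_z$ is its restriction to the level of $z$. The main part of $N_{j,z}$ is its restriction to slot $j$. On their common support, the main parts for $z$ and $\neg z$ sum to $3\mu(a)$ in the case of $F$, and to $3$ in the case of $N$. So each type of voter assigns to an item $a$ a weighted main utility of $18k\mu(a)$. For every knapsack, the average main utility is therefore at most $36k^2/(12k^2)=3$.

Outside the main parts, $F_z(a)=K^{-|\ell-\ell'|}\mu(a)$ and $N_{j,z}(a)\le K^{-\ell}\mu(a)$. The terms $F_z$ of one level have total weight $18k$, and the terms $N_{j,z}$ of one level have total weight $6k$. The remaining weighted utility of $a$ is thus at most $42k\mu(a)/(K-1)$. For a knapsack, this adds at most $3.5/(K-1)$ to the average.

($\Rightarrow$) Given a satisfying assignment, select in every slot the item that agrees with it. The mass is $k$, and every voter has main utility three. Hence $\mathrm{OPT}\ge3\Lambda$.

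($\Leftarrow$) Let $S$ be a knapsack with $\mathrm{NW}(S)\ge3\Lambda(1-\eta)$. Draw a voter according to the weights. Let $3X$ be the voter's main utility, and let $3Y$ be the voter's full utility plus $1/\Lambda$. Then
$$Y\ge X,\qquad\mathbb EX\le1,\qquad\mathbb E(Y-X)\le\eta .$$
The AM–GM inequality gives $\mathbb E\sqrt Y\ge\sqrt{1-\eta}\ge1-\eta$, so $\mathbb E(\sqrt Y-1)^2\le3\eta$. Also $\mathbb E(\sqrt Y+1)^2\le5$. By the Cauchy–Schwarz inequality, $\mathbb E|Y-1|\le4\sqrt\eta$, and so
$$\zeta:=\mathbb E|X-1|\le5\sqrt\eta .$$

The *error* of a voter is the absolute difference between the voter's main utility and three. For a bit $x$, let $e_x$ be the sum of the errors of the type-1 voters $(j,x)$ and $(j,\neg x)$, averaged over the slots $j$ of its level. Let $e'_x$ be the error of the type-2 voter of the literal $x$. Averaged over all bits, each of $e_x$ and $e'_x$ is at most $12\zeta$. Call $x$ *good* if both are at most $1/10$. All but a $240\zeta$-fraction of the bits are good.

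Let $x$ be good, and let $s$ be the mass of $S$ in its level. If slot $j$ contains $n_j$ items of $S$, then the main utilities of $(j,x)$ and $(j,\neg x)$ sum to $3n_j+3s$. The average of $n_j$ is $s$, so $|s-1|\le e_x/6\le1/60$.

Some voter $(j,\neg x)$ has error at most $1/10$, and this voter's main utility is an integer plus $F^\circ_x(S)$. Since $s\le F_x^\circ(S)\le2s$, there is $\sigma(x)\in\{0,1\}$ with
$$|F^\circ_x(S)-1-\sigma(x)|\le1/10 .$$
In this level, the selected items with $x=1$ have mass $F^\circ_x(S)-s$, and those with $x=0$ have mass $2s-F^\circ_x(S)$. So the items that disagree with $\sigma(x)$ have mass at most $2/15$. If all three bits of a clause are good, then some selected item agrees with $\sigma$ on all three, because $3\cdot\frac2{15}<s$. Thus $\sigma$ satisfies that clause.

Suppose that $x$ and $x^+$ are both good. We have $F^\circ_{\neg x^+}(S)=3s'-F^\circ_{x^+}(S)$, where $s'$ is the mass of $S$ in the level of $x^+$. Hence $|F^\circ_x(S)-F^\circ_{x^+}(S)|\le1/10+1/20$, which forces $\sigma(x)=\sigma(x^+)$.

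So $\sigma$ gives a consistent value to each variable all of whose bits are good. Set the other variables arbitrarily. The number of violated clauses is at most $\Delta\cdot240\zeta\cdot3k^2\le\delta M$.

A $(1-\eta)$-approximation therefore distinguishes the two kinds of formulas. With the running time in the statement, it would do so in time $2^{O(k^{2-\gamma})}=2^{O(M^{1-\gamma/2})}$, where we may assume $\gamma<1$. This contradicts ETH. ∎

### 4.3 A Constant Factor in Polynomial Time

**Theorem 3.** *For $(p,\kappa)$-gravity profiles with equal qualities, one can deterministically find a knapsack of Nash welfare at least*

1. *$\mathrm{OPT}/(8\kappa\cdot117^p)$, in time $U\cdot\mathrm{poly}(|I|,p)$;*
2. *$\mathrm{OPT}/(3\kappa\cdot9^p)$, in time $\mathrm{poly}(|I|,p)$, if all costs are one.*

Normalize $q\equiv1$. By Observation 1, replacing $u_v(a)$ by $f_v(d(v,a))$ loses at most a factor of $\kappa$ and does not change $U$. So we assume that $u_v(a)=f_v(d(v,a))$.

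A *ball* $P$ is specified by a center in $V\cup A$ and a radius $r>0$, and it consists of the items within distance $r$ of the center. We write $\lambda P$ for the ball with the same center and radius $\lambda r$. For $\theta>0$, let $P_v(\theta)=\{a: u_v(a)\ge\theta\}$. If this set is nonempty, we regard it as the ball around $v$ whose radius is the distance to its farthest item. Observation 1 then gives
$$a\in\lambda P_v(\theta)\ \Longrightarrow\ \lambda^pu_v(a)\ge\theta\qquad(\lambda\ge1).\tag{4}$$

Our first tool is a relaxation. Let $\psi(x)=x$ for $x\le1$ and $\psi(x)=1+\ln x$ for $x\ge1$. For $y\in[0,1]^A$, define
$$G_v(y)=\min_h\Big(\ln h-1+\frac1h+\sum_ay_a\,\psi\big(u_v(a)/h\big)\Big),$$
where $h$ ranges over the powers of two in $[1,2(1+mU)]$. This is a minimum of polynomially many affine functions. We write $y(P)=\sum_{a\in P}y_a$ and
$$g_v(y)=1+\int_0^\infty\lfloor y(P_v(\theta))\rfloor\,\mathrm d\theta .$$

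**Lemma 4.** *If $y$ is the indicator vector of $S$, then $G_v(y)\ge\ln(1+u_v(S))$. For every $y\in[0,1]^A$, with $g=g_v(y)$,*
$$G_v(y)\le1+\ln g+\int_g^\infty\min\{1,y(P_v(\theta))\}\,\frac{\mathrm d\theta}\theta .$$

*Proof.* The function $\psi$ is subadditive and satisfies $\psi(x)\ge1+\ln x$. Since $\psi(1/h)=1/h$, we obtain
$$\frac1h+\sum_{a\in S}\psi\big(u_v(a)/h\big)\ge1+\ln\frac{1+u_v(S)}h,$$
which is the first claim.

For the second, write $Y(\theta)=y(P_v(\theta))$ and choose $h\in[g,2g)$. Using $Y\le\lfloor Y\rfloor+\min\{1,Y\}$, we get
$$\sum_ay_a\psi\big(u_v(a)/h\big)=\int_0^\infty\frac{Y(\theta)\,\mathrm d\theta}{\max\{h,\theta\}}\le\frac{g-1}h+\frac gh+\int_g^\infty\min\{1,Y(\theta)\}\frac{\mathrm d\theta}\theta .$$
Finally, $\ln(h/g)-1+2g/h\le1$ for $h/g\in[1,2]$. ∎

The bound in Lemma 4 depends on the integer parts of the masses of balls, and on these masses truncated at one. Our second tool preserves both, after enlarging the balls.

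**Lemma 5.** *Let $y\in[0,1]^A$ satisfy $\sum_ac(a)y_a\le B$, and let $\mathcal P$ be a finite family of balls with weights $w\ge0$. In polynomial time one can find a knapsack $S$ and an item $b$ such that*

1. *$|S\cap9P|\ge\lfloor y(P)\rfloor$ for every $P\in\mathcal P$;*
2. *the balls $P$ for which $9P$ meets $S\cup\{b\}$ have total weight at least $\sum_Pw(P)\min\{1,y(P)\}$.*

*If all costs are one, then $b$ can be omitted.*

*Proof.* Discard the balls with $y(P)=0$. A ball has *class* $\ell$ if its radius lies in $(2^{\ell-1},2^\ell]$. Scan each class by nonincreasing $y(P)$. If $P$ shares no item with an earlier leader of its class, make it a *leader* and put $P^*=P$. Otherwise, let $P^*$ be an earlier leader of its class that it meets. In both cases $y(P^*)\ge y(P)$.

Build a network with a source, a sink, and a return arc from the sink to the source. Add an arc from the source to each item, and a separate arc for each leader. For every item $a$, send $y_a$ units from the source to $a$, then through the leaders containing $a$ in order of increasing class, and then to the sink. Add connecting arcs as these routes require. Leaders of one class are disjoint, so the routes are well defined, and the arc of a leader $P$ carries $y(P)$.

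Consider the polytope of circulations whose value on each arc lies between the floor and the ceiling of this flow. It is integral. Define the *reward* of a circulation $\phi$ as $\sum_Pw(P)\min\{1,\phi(P^*)\}$. The reward is affine on the polytope, since each $\phi(P^*)$ is confined either to $[0,1]$ or to $[1,\infty)$. Our initial flow has reward at least $\sum_Pw(P)\min\{1,y(P)\}$.

Add the budget constraint on the item arcs and compute a vertex of maximum reward. It lies on an edge, or is a vertex, of the original polytope. It is therefore a convex combination of two integral circulations that are equal or differ along one simple cycle. Such a cycle visits the source at most once, so each of the two circulations selects at most one item that the other does not.

Let $S$ be the item set of the cheaper circulation. Then $c(S)\le B$, and the circulation with the larger reward selects a subset of $S\cup\{b\}$ for some item $b$. If all costs are one, then the return arc has capacity at most $B$. In that case both item sets are knapsacks, and we take the one with the larger reward.

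Without the return arc, the network is acyclic. So each of the two circulations decomposes into unit paths that start with distinct selected items. On such a path, the item lies in the first leader, and consecutive leaders share an item and have increasing classes. If the path uses a leader of class $\ell$, then its item is within distance $\sum_{i\le\ell}2\cdot2^i=4\cdot2^\ell$ of every item of that leader. A ball $P$ of class $\ell$ and radius $r$ meets $P^*$ and has $4\cdot2^\ell<8r$. Hence $9P$ contains at least $\phi(P^*)$ selected items. Both claims follow. ∎

For general costs, it remains to do without the item $b$, whose loss could reduce the welfare by an unbounded factor. We show that guessing $\ln U$ bits about the optimum prevents this.

A *request* is one of the at most $nm$ distinct nonempty balls $P_v(\theta)$, where balls of different voters count as different. Its *size* is $\int\mathrm d\theta/\theta$, taken over those $\theta\ge1$ that define it. The total size of all requests is at most $n\ln U$. A request $P$ is *near* an item $b$ if $b\in9P$.

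**Lemma 6.** *One can compute in polynomial time at most $\ln U$ balls, called tests, with the following property. Suppose that each test $T$ satisfies $y(T)=0$ or $S\cap9T\ne\emptyset$. Then, for every item $b$, the requests $P$ near $b$ with $y(P)>0$ and $S\cap117P=\emptyset$ have total size less than $n$.*

*Proof.* Insert the requests into a pool in order of nondecreasing radius. After inserting a request of radius $R$, check whether there is an item $b'$ such that the pooled requests near $b'$ have total size at least $n$. If so, these requests leave the pool and form a *group*. The test of this group is the ball of radius $10R$ around $b'$, which contains every request of the group.

By induction, a new group always contains the newest request, and after each step the pooled requests near any one item have total size less than $n$. There are at most $\ln U$ groups.

Let $\mathcal R$ be the set of requests near $b$ with $y(P)>0$. If none of them joins a group, then they all lie in the final pool and we are done. Otherwise, consider the first group that contains some $P_0\in\mathcal R$. Let its test $T$ have center $b'$ and radius $10R$. Since $y(T)\ge y(P_0)>0$, the set $S$ has an item within $90R$ of $b'$. Both $b$ and $b'$ lie in $9P_0$, so this item is within $108R$ of $b$.

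The members of $\mathcal R$ inserted before the step that created this group were all in the pool at the start of that step. So their total size is less than $n$. Every other member $P$ has a radius $r\ge R$ and a center within $9r$ of $b$. Hence $S$ meets $117P$. ∎

*Proof of Theorem 3.* For part 1, let $O$ be an optimal knapsack. Try all of the at most $2^{\ln U}\le U$ guesses of which tests $O$ meets. For each guess, solve the linear program that maximizes $\sum_vG_v(y)$ over $y\in[0,1]^A$, subject to the budget, to $y(T)\ge1$ for the tests guessed to be met, and to $y(T)=0$ for the others. For the correct guess, Lemma 4 gives $\sum_vG_v(y)\ge n\ln\mathrm{OPT}$.

Write $g_v=g_v(y)$. Give each request $P$ of $v$ with $y(P)>0$ the weight $\int\mathrm d\theta/\theta$, taken over those $\theta\ge g_v$ that define it. This is at most its size. All other requests and all tests get weight zero. Apply Lemma 5 to the requests and the tests, obtaining $S$ and $b$. By Lemma 5(1), the hypothesis of Lemma 6 holds.

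Let $W_v$ be the total weight of the requests $P$ of $v$ for which $S$ meets $117P$. Lemmas 5(2) and 6 give
$$\sum_vW_v\ \ge\ \sum_v\int_{g_v}^\infty\min\{1,y(P_v(\theta))\}\frac{\mathrm d\theta}{\theta}\ -\ n .$$

Put $X_v=1+117^pu_v(S)$. By (4) and Lemma 5(1),
$$X_v=1+\int_0^\infty\big|\{a\in S:117^pu_v(a)\ge\theta\}\big|\,\mathrm d\theta\ \ge\ g_v .$$
By (4), we also have $X_v\ge\theta$ whenever $S$ meets $117P_v(\theta)$. Thus $\ln X_v\ge\ln g_v+W_v$. Together with Lemma 4, this yields
$$\sum_v\ln X_v\ge\sum_vG_v(y)-2n\ge n\ln\mathrm{OPT}-2n .$$
Hence $\mathrm{NW}(S)\ge\mathrm{OPT}/(e^2\cdot117^p)$. We return the best knapsack over all guesses.

For part 2, omit the tests and the guesses, and use Lemma 5 without $b$. The same calculation, with $9$ in place of $117$ and without the loss of $n$ from Lemma 6, gives $\mathrm{NW}(S)\ge\mathrm{OPT}/(e\cdot9^p)$.

Since $e^2<8$ and $e<3$, it suffices to compute all logarithms to inverse-polynomial precision. ∎

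## 5 Conclusion

We studied fair knapsacks for utilities that decay polynomially with distance. For a fixed exponent and taste factor, and qualities of quasi-polynomially bounded ratio, the Nash welfare can be approximated arbitrarily well in randomized quasi-polynomial time, in every metric space. Under (randomized) ETH, this running time cannot be made polynomial for the whole class. The diverse objective remains NP-hard to approximate beyond a constant on the same class.

Our running times and constants are far from practical, and two questions remain open. First, the lower bound uses taste factor two, unequal costs, and decay functions that differ between voters. It does not rule out a polynomial-time approximation scheme for the pure power law $u_v(a)=q(a)/d(v,a)^p$. Second, we do not know whether Theorem 3 extends to qualities of unbounded ratio, or to arbitrary costs combined with exponentially large utilities.
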